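\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{im}}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Exact nonlinear output regulation from noisy data via incremental passivation and a predictive internal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies exact global output regulation of a nonlinear plant with unknown coefficient matrices, using noisy offline data and online measurements of the state and the error. The exosystem is known and neutrally stable. The nonlinearities belong to a known library, and each is either globally Lipschitz or matched with the input. Two data-dependent linear matrix inequalities provide an auxiliary output with respect to which the plant is made incrementally passive. When they are feasible, a single regulator keeps the state and input bounded and drives the error to zero, from every initial state and under every square-integrable perturbation, if and only if the plant has a bounded trajectory with zero error. Neither a relative degree nor a minimum-phase property is required, and the regulator equations need not be solvable. The regulator solves finite-dimensional nonconvex programs of growing size. For square plants with a steady state linear in the exogenous signal and an error involving only the Lipschitz part of the library, an augmented form of the inequalities gives an explicit regulator without online optimization. A counterexample shows that square-integrable perturbations cannot be replaced by vanishing ones.
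\end{abstract}

\end{frontmatter}

\section{Introduction}

When a model of a plant is unavailable, a controller can often be computed from a finite experiment by semidefinite programming. For linear plants this is well understood, also when the data are noisy and hence compatible with a whole set of models \cite{DePersisTesi,vanWaarde,Bisoffi}. For nonlinear plants described by a library of functions, stabilizers have been obtained by cancelling the nonlinearities \cite{Cancellation} or by enforcing contraction \cite{HuContraction}.

Output regulation asks in addition that an error tend to zero in the presence of references and disturbances produced by an exosystem. The model-based theory rests on the regulator equations and on internal models \cite{IsidoriByrnes,Huang}. Global designs have been based on convergent dynamics \cite{Pavlov2007} and on incremental passivity \cite{PavlovMarconi}. The predictive controllers of \cite{Kohler} avoid solving the regulator equations. They use a known model, assume that the equations are solvable, and require either a minimum-phase plant or periodic signals with a nonresonance condition.

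Data-driven results are more restrictive. In \cite{LiuIM}, noisy data yield exact regulation of linear plants and local $k$th-order regulation of nonlinear ones. The predictive scheme of \cite{LiuPC} achieves practical regulation under noise. For Lipschitz nonlinearities, \cite{HuContraction} treats constant signals, and \cite{HuHarmonic} removes finitely many harmonics from a periodic error. The latter result is extended in \cite{Li2026} to noisy data and almost periodic signals, again with a residual error.

The closest result to ours is due to Liu and Guo \cite[Theorem 2]{LiuGuo}, who obtain exact global regulation by making the plant incrementally passive with respect to the regulation error. They need noise-free data and a steady state that is linear in the exogenous signal. Their conditions also force every nonlinearity to be cancelled, the error to be linear in the state, and the remaining linear system to be passive. Noise, unmatched nonlinearities and nonlinear steady states are left open in \cite[Remarks 3, 5 and 6]{LiuGuo}.

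We address these three questions together. The two-step structure of \cite{PavlovMarconi,LiuGuo} is retained, but both steps change. Passivity is enforced for an auxiliary output designed from the data, which removes the equality constraint that noise destroys. The internal model plans zero-error trajectories for models that explain the measurements, and chooses when to pass from one plan to the next.

\emph{\textbf{Contribution.}} The following results hold for a known neutrally stable exosystem, a known library of Lipschitz or matched nonlinearities, and sufficiently rich data with a known noise bound (Assumptions \ref{as:S}--\ref{as:data}).
\begin{itemize}
\item We give linear matrix inequalities (LMIs) for incremental passivation from noisy data (Theorem \ref{th:pass}). In their basic form they are feasible exactly when all data-consistent plants have an input matrix of full column rank and satisfy a contraction inequality with a common metric (Proposition \ref{pr:feas}).
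\item Our main result, Theorem \ref{th:main}, states that under these LMIs one regulator achieves exact global regulation whenever some bounded input does so with a bounded state from some initial condition. The regulator relies on nonconvex online optimization. It tolerates unknown square-integrable perturbations, and no regulator has the same property for all vanishing perturbations (Proposition \ref{pr:sharp}).
\item For square plants whose error involves only the Lipschitz part of the library, the steady-state assumption of \cite{LiuGuo} and an augmented form of the LMIs yield an explicit regulator (Theorem \ref{th:lin}). The basic LMIs also give an explicit controller that steers the state to an assignable equilibrium with unknown equilibrium input (Proposition \ref{pr:eq}).
\end{itemize}

Several tools are borrowed. The auxiliary output is an integral sliding variable \cite{UtkinShi}; see \cite{Riva} for a data-driven use. The adaptive law uses the gain factorization of \cite{Costa}. The contraction inequality and the removal of the exogenous signal from the data follow \cite{HuContraction,HuHarmonic}, and the description of the consistent plants follows \cite{vanWaarde,Bisoffi}. Selecting models by an integrated prediction error is standard in supervisory control \cite{Morse}. The necessity of a bounded zero-error trajectory is a limit-set argument as in \cite{ByrnesIsidori}. Our proof that successive plans can be joined uses a finite version of Fort's argument on points of continuity of set-valued maps \cite{Fort}.

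\emph{\textbf{Outline.}} Section \ref{sec:problem} states the problem. Section \ref{sec:pass} treats passivation, first with a model and then with data. Section \ref{sec:reg} constructs the regulators, Section \ref{sec:eq} considers non-zero equilibria, and Section \ref{sec:concl} concludes.

\emph{\textbf{Notation.}} We write $\col(\cdot)$ for vertical stacking, $\|\cdot\|$ for the Euclidean or induced norm, and $X+(*)^\top$ for $X+X^\top$. The symbols $\succ,\succeq,\prec,\preceq$ refer to definiteness. $L^2$ denotes the square-integrable functions on $[0,\infty)$. Differential equations hold almost everywhere. We use Barbalat's lemma in the form that a uniformly continuous function in $L^2$ tends to zero.

\section{Problem formulation}\label{sec:problem}

The plant and the exosystem are
\begin{equation}\label{plant}
\dot x=AZ(x)+Bu+Ew+d,\qquad e=CZ(x)+Fw,\qquad \dot w=Sw,
\end{equation}
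where $x\in\R^n$, $u\in\R^m$, $e\in\R^p$ and $w\in\R^q$. The signals $x$ and $e$ are measured. The matrices $A,B,C,E,F$, the signal $w$ and the perturbation $d\in L^2$ are unknown. The setting of \cite{LiuGuo} has $p=m$ and $d=0$.

\begin{assumption}\label{as:S}
The matrix $S$ is known, and its eigenvalues are semisimple with zero real part.
\end{assumption}

Let $\sigma_1,\sigma_2,\dots$ be the distinct positive frequencies of $S$ and put
\[
M(t):=\col(1,\sin\sigma_1t,\cos\sigma_1t,\sin\sigma_2t,\cos\sigma_2t,\dots).
\]
Then $w=\Gamma M$ for an unknown constant matrix $\Gamma$, and $M(t)=e^{\Omega t}M(0)$ with $\Omega$ skew-symmetric.

\begin{assumption}\label{as:Z}
The map $Z(x)=\col(x,Q_1(x),Q_2(x))$ is known and locally Lipschitz. With the corresponding partitions $A=[A_0~A_1~A_2]$ and $C=[C_0~C_1~C_2]$, we have $\im A_2\subseteq\im B$. For a known matrix $R$,
\[
\|Q_1(x)-Q_1(x')\|\le\|R(x-x')\|\qquad\text{for all }x,x'\in\R^n.
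\]
\end{assumption}

Thus $Q_1$ may be unmatched, while $Q_2$ may grow arbitrarily fast. Either block may be absent, and $R=0$ if $Q_1$ is absent. We write $\bar A:=[A_0~A_1]$ and $\bar C:=[C_0~C_1]$.

An offline experiment provides $T$ samples of $Z(x)$, $u$, $M$, $\dot x$ and $e$. They form the columns of $Z_0$, $U_0$, $M_0$, $X_1$ and $E_0$, respectively, and satisfy
\begin{equation}\label{data}
\begin{bmatrix}X_1\\E_0\end{bmatrix}
=\begin{bmatrix}A\\C\end{bmatrix}Z_0+\begin{bmatrix}B\\0\end{bmatrix}U_0+\Gamma_0M_0+D .
\end{equation}
Here $\Gamma_0$ is unknown, and $D$ collects process noise and the errors in the samples of $\dot x$ and $e$. Let $\bar Z_0$ consist of the rows of $Z_0$ belonging to $x$ and $Q_1$. Let $\Pi$ be the orthogonal projector onto the common kernel of $M_0$ and the remaining rows of $Z_0$, and set $\Phi:=\col(\bar Z_0,U_0)\Pi$.

\begin{assumption}\label{as:data}
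The matrix $\Phi$ has full row rank, and $DD^\top\preceq\Delta$ for a known $\Delta\succeq0$.
\end{assumption}

\begin{problem}[Exact regulation from noisy data]
Using only $S$, $Z$, $R$, $\Delta$ and the data, find a causal controller under which $x$ and $u$ are bounded and $e(t)\to0$, for every initial state and every $d\in L^2$.
\end{problem}

Solvability will be expressed by the following notion.

\begin{definition}[Zeroing trajectory]\label{def:zero}
For a given solution $w$ of the exosystem, a zeroing trajectory is a bounded pair $(x^*,u^*)$ on $\R$, with $x^*$ locally absolutely continuous and $u^*$ measurable, that solves \eqref{plant} with $d=0$ and $e=0$.
\end{definition}

\begin{remark}[On solvability]
Every continuous solution of the regulator equations produces a zeroing trajectory. Assumption 2 of \cite{LiuGuo} asks for one of the form $x^*=\mathcal Xw$. In Definition \ref{def:zero}, $x^*$ need not be a function of $w$, nor even almost periodic.
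\end{remark}

\section{Incremental passivation via dynamic state-feedback}\label{sec:pass}

This section constructs the inner loop of the regulator. We first analyze it under two conditions on the plant, and then enforce these conditions from the data.

\subsection{Incremental passivity}

\begin{definition}[Incremental passivity \cite{PavlovMarconi}]
A system with input $\tilde u$ and output $s$ is incrementally passive if there is a nonnegative $C^1$ storage function $V$ of two copies of the state such that $\dot V\le(s-s')^\top(\tilde u-\tilde u')$ along every pair of solutions.
\end{definition}

Our storage function will be a positive definite quadratic form in the difference of the two states, and hence regular in the sense of \cite{PavlovMarconi}. It depends on the unknown plant, whereas the controller does not.

\subsection{Model-based incremental passivation}

We allow for a linear internal model
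\begin{equation}\label{im}
\dot\eta=S_\eta\eta+\Xi e,\qquad \eta\in\R^{n_\eta},
\end{equation}
and put $\chi:=\col(x,\eta)$ and $\mathcal I:=[I_n~0]$, so that $x=\mathcal I\chi$. The main result uses $n_\eta=0$, that is, $\chi=x$. \emph{Whenever $n_\eta>0$, we assume $C_2=0$.} With gains $\kappa,\alpha>0$ and a virtual input $v$, consider the controller
\begin{subequations}\label{ctrl}
\begin{align}
\dot\zeta&=\nu:=K_0\chi+K_1Q_1(x)+v,& s&:=Nx-\zeta\in\R^m,\\
u_i&=-\kappa s_i-\vartheta_i^\top\varphi_i,&\dot\vartheta_i&=\alpha\varphi_is_i,\qquad i=1,\dots,m,
\end{align}
\end{subequations}
where $\varphi_i:=\col(Z(x),M,\nu,u_{i+1},\dots,u_m)$. The components of $u$ are evaluated in the order $i=m,\dots,1$, so there is no algebraic loop.

If $NB$ is invertible, define $B_N:=B(NB)^{-1}$, $\Lambda:=I-B_NN$, $\mathcal B:=\mathcal I^\top B_N$,
\[
\mathcal A:=\begin{bmatrix}\Lambda A_0&0\\ \Xi C_0&S_\eta\end{bmatrix}+\mathcal BK_0,\qquad
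\mathcal G:=\begin{bmatrix}\Lambda A_1\\ \Xi C_1\end{bmatrix}+\mathcal BK_1,\qquad
\mathcal E:=\begin{bmatrix}\Lambda E\\ \Xi F\end{bmatrix},
\]
and $f(\chi):=\mathcal A\chi+\mathcal GQ_1(\mathcal I\chi)$. Since $\ker\Lambda=\im B$, we have $\Lambda B=0$ and $\Lambda A_2=0$.

\begin{lemma}\label{le:model}
Let Assumptions \ref{as:S} and \ref{as:Z} hold. Suppose that, for some $Y\succ0$,
\begin{subequations}\label{model}
\begin{align}
NB+(*)^\top&\succ0,\label{modelA}\\
\mathcal AY+Y\mathcal A^\top+\mathcal G\mathcal G^\top+Y\mathcal I^\top R^\top R\mathcal IY&\prec0,\label{modelB}
\end{align}
\end{subequations}
and put $P:=Y^{-1}$. Then the following statements hold.
\begin{enumerate}
\item[(a)] There are $\beta,c>0$ such that, for all vectors $\chi,\chi',\omega,\rho$ and $\delta:=\chi-\chi'-\omega$,
\begin{equation}\label{iss}
2\delta^\top P\big(f(\chi)-f(\chi')+\rho\big)\le-\beta\,\delta^\top P\delta+c\big(\|\omega\|^2+\|\rho\|^2\big).
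\end{equation}
For fixed $N,K_0,K_1,Y$, the constants can be chosen uniformly over a compact set of plants satisfying \eqref{model}.
\item[(b)] There are $H\succ0$ and constant vectors $\vartheta_i^*$ such that, with $\xi:=\chi-\mathcal Bs$ and $\tilde u_i:=(\vartheta_i^*-\vartheta_i)^\top\varphi_i$,
\begin{equation}\label{closed}
\dot\xi=f(\xi+\mathcal Bs)+\mathcal Bv+\mathcal Ew+\mathcal I^\top\Lambda d,\qquad
H\dot s=-\kappa s+\tilde u+HNd .
\end{equation}
For fixed $v,w,d$, this system is incrementally passive from $\tilde u$ to $s$.
\item[(c)] Let $d\in L^2$. If $v$ is locally bounded, the closed loop has no finite escape time. If $v$ is bounded, then $\chi,\zeta,\vartheta_i,u$ are bounded, $s\in L^2$, and $s(t)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{modelB}, there is $\beta>0$ with
$P\mathcal A+\mathcal A^\top P+P\mathcal G\mathcal G^\top P+\mathcal I^\top R^\top R\mathcal I\preceq-2\beta P$.
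Assumption \ref{as:Z} gives
\[
2\delta^\top P\mathcal G\big(Q_1(\mathcal I(\chi'+\delta))-Q_1(\mathcal I\chi')\big)\le\|\mathcal G^\top P\delta\|^2+\|R\mathcal I\delta\|^2 .
\]
Hence $2\delta^\top P(f(\chi'+\delta)-f(\chi'))\le-2\beta\delta^\top P\delta$. As $f$ is globally Lipschitz, $\|f(\chi)-f(\chi'+\delta)\|$ is at most a constant times $\|\omega\|$. Young's inequality now gives \eqref{iss}. Uniformity follows from continuity and compactness.

(b) We have $\dot x=\Lambda\dot x+B_NN\dot x$ and $N\dot x=\dot s+\nu$. Therefore
\[
\dot x-B_N\dot s=\Lambda\big(A_0x+A_1Q_1(x)+Ew+d\big)+B_N\nu ,
\]
which together with \eqref{im} is the first equation in \eqref{closed}.

By \eqref{modelA}, the leading principal minors of $NB$ are positive. Thus $NB=\mathsf L\mathsf D\mathsf U$, with $\mathsf L$ unit lower triangular, $\mathsf U$ unit upper triangular and $\mathsf D\succ0$ diagonal. For $H:=(\mathsf L\mathsf D\mathsf L^\top)^{-1}$, the matrix $HNB=\mathsf L^{-\top}\mathsf U$ is unit upper triangular. Row $i$ of
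\[
H\dot s-HNd=HNBu+H\big(NAZ(x)+NE\Gamma M-\nu\big)
\]
therefore equals $u_i+\vartheta_i^{*\top}\varphi_i$ for a constant $\vartheta_i^*$. This is the second equation in \eqref{closed}.

For two solutions of \eqref{closed}, take
\[
V=\frac{\kappa}{c\|\mathcal B\|^2}(\xi-\xi')^\top P(\xi-\xi')+\frac12(s-s')^\top H(s-s').
\]
Inequality \eqref{iss} with $\omega=\mathcal B(s-s')$ and $\rho=0$ gives $\dot V\le(s-s')^\top(\tilde u-\tilde u')$.

(c) The adaptive law is lossless: $V_\vartheta:=\frac1{2\alpha}\sum_i\|\vartheta_i-\vartheta_i^*\|^2$ satisfies $\dot V_\vartheta=-s^\top\tilde u$. Consequently,
\[
\frac{d}{dt}\Big(\frac12s^\top Hs+V_\vartheta\Big)\le-\frac\kappa2\|s\|^2+\frac1{2\kappa}\|HNd\|^2 .
\]
On the interval of existence, $s$, $\vartheta_i$ and $\int\|s\|^2$ are therefore bounded. Next apply \eqref{iss} with $\chi'=0$, $\omega=\mathcal Bs$ and $\rho=f(0)+\mathcal Bv+\mathcal Ew+\mathcal I^\top\Lambda d$. For some $c'>0$ it yields
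\[
\frac d{dt}\,\xi^\top P\xi\le-\beta\,\xi^\top P\xi+c'\big(1+\|v\|^2+\|d\|^2\big).
\]
Since $\chi=\xi+\mathcal Bs$ and $\zeta=Nx-s$, finite escape is excluded, and all states are bounded if $v$ is. In that case $u_m,\dots,u_1$ are bounded in turn. Then $\dot s$ is the sum of a bounded function and an $L^2$ function, so $s$ is uniformly continuous and tends to zero.
\end{proof}

\subsection{Data-driven incremental passivation}

Let $\Delta_x$ be the upper left $n\times n$ block of $\Delta$. By \eqref{data}, the true matrix $[\bar A~B]$ lies in
\[
\Sigma:=\big\{G:\ (X_1\Pi-G\Phi)(X_1\Pi-G\Phi)^\top\preceq\Delta_x\big\}.
\]
Put $\hat G:=X_1\Phi^\top(\Phi\Phi^\top)^{-1}$, $\hat D:=X_1\Pi-\hat G\Phi$ and $W:=\Delta_x-\hat D\hat D^\top$. Since $\hat D\Phi^\top=0$, the inequality defining $\Sigma$ reads $(G-\hat G)\Phi\Phi^\top(G-\hat G)^\top\preceq W$. Hence $W\succeq0$ and, as in \cite{Bisoffi}, $\Sigma$ is the compact set
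\begin{equation}\label{ellipsoid}
\Sigma=\big\{\hat G+W^{1/2}\Upsilon(\Phi\Phi^\top)^{-1/2}:\ \|\Upsilon\|\le1\big\}.
\end{equation}
Let $\hat B$ consist of the last $m$ columns of $\hat G$, and let $\Psi$ be the lower right $m\times m$ block of $(\Phi\Phi^\top)^{-1}$. For each $\lambda\in\R^m$, \eqref{ellipsoid} implies
\begin{equation}\label{Brange}
\{B\lambda:\ [\bar A~B]\in\Sigma\}=\{\hat B\lambda+W^{1/2}o:\ \|o\|^2\le\lambda^\top\Psi\lambda\}.
\end{equation}

For $y=\col(y_x,y_e)\in\R^{n+p}$, and $b=\col(b_0,b_1)$ partitioned like $\col(x,Q_1)$, the data define the quadratic form
\[
h(y,b):=\big\|\Pi\big(X_1^\top y_x+E_0^\top y_e-\bar Z_0^\top b\big)\big\|^2-y^\top\Delta y .
\]
For $z=\col(z_x,z_\eta)\in\R^{n+n_\eta}$ and $\lambda\in\R^m$, let
\begin{align*}
\mathfrak q(z,\lambda,b)&:=2z^\top Y\col(b_0,S_\eta^\top z_\eta)+2\lambda^\top Lz-\tau\,h\big(\col(z_x-N^\top\lambda,\ \Xi^\top z_\eta),\,b\big),\\
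\ell(z,\lambda,b)&:=\col\big(b_1+K_1^\top\lambda,\ R\mathcal IYz\big),
\end{align*}
where $\Xi^\top z_\eta=0$ if $n_\eta=0$. Denote by $\mathcal Q$ the symmetric matrix of the form $\mathfrak q$, and by $\mathcal L$ the matrix of the linear map $\ell$. For fixed $N$, both are affine in $(Y,L,K_1,\tau)$. The two conditions below are therefore LMIs when solved one after the other.

\begin{theorem}\label{th:pass}
Let Assumptions \ref{as:S}--\ref{as:data} hold. Suppose that $N$, $Y\succ0$, $L$, $K_1$ and $\tau>0$ satisfy
\begin{subequations}\label{lmi}
\begin{align}
\begin{bmatrix}N\hat B+\hat B^\top N^\top-\Psi&NW^{1/2}\\ W^{1/2}N^\top&I\end{bmatrix}&\succ0,\label{lmiA}\\
\begin{bmatrix}\mathcal Q&\mathcal L^\top\\ \mathcal L&-I\end{bmatrix}&\prec0,\label{lmiB}
\end{align}
\end{subequations}
and set $K_0:=LY^{-1}$. Then the plant satisfies \eqref{model}, and hence the conclusions of Lemma \ref{le:model}. If $n_\eta=0$, then \eqref{model} holds for every $[\bar A~B]\in\Sigma$.
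\end{theorem}

\begin{proof}
Let $[\bar A~B]\in\Sigma$ and $\lambda\neq0$, and choose $o$ as in \eqref{Brange}. Evaluating \eqref{lmiA} at $\col(\lambda,o)$ gives $2\lambda^\top NB\lambda>\lambda^\top\Psi\lambda-\|o\|^2\ge0$. This proves \eqref{modelA}.

Given $z\ne0$, put
\begin{equation}\label{subst}
\lambda=\mathcal B^\top z,\qquad y_x=z_x-N^\top\lambda=\Lambda^\top z_x,\qquad y_e=\Xi^\top z_\eta,\qquad b=\bar A^\top y_x+\bar C^\top y_e .
\end{equation}
Then $\mathcal A^\top z=\col(b_0,S_\eta^\top z_\eta)+K_0^\top\lambda$ and $\mathcal G^\top z=b_1+K_1^\top\lambda$. So the quadratic form of the matrix in \eqref{modelB}, evaluated at $z$, equals $\mathfrak q+\|\ell\|^2+\tau h(y,b)$. By \eqref{lmiB} and a Schur complement, $\mathfrak q+\|\ell\|^2<0$.

It remains to show that $h(y,b)\le0$. Since $B^\top y_x=0$, \eqref{data} gives $h(y,b)=\|\Pi D^\top y\|^2-y^\top\Delta y\le0$ for the true plant. If $n_\eta=0$ and $G=[\bar A~B]\in\Sigma$, then $y_e=0$ and $h(y,b)=\|(X_1\Pi-G\Phi)^\top y_x\|^2-y_x^\top\Delta_xy_x\le0$.
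\end{proof}

To describe when \eqref{lmi} is feasible, consider the condition
\begin{equation}\label{metric}
a^\top\big(A_0Y+YA_0^\top+A_1A_1^\top+YR^\top RY\big)a<0\qquad\text{for all }a\in\ker B^\top\setminus\{0\}.
\end{equation}
This is the part of the contraction inequality of \cite{HuContraction} that no feedback can alter. If $Q_1$ is absent, it holds for some $Y\succ0$ exactly when $(A_0,B)$ is stabilizable.

\begin{proposition}\label{pr:feas}
Let Assumptions \ref{as:S}--\ref{as:data} hold.
\begin{enumerate}
\item[(i)] For $n_\eta=0$, \eqref{lmi} is feasible if and only if there is one $Y\succ0$ such that every $[\bar A~B]\in\Sigma$ satisfies \eqref{metric} and $\operatorname{rank}B=m$. In that case \eqref{lmiB} is feasible for every solution $N$ of \eqref{lmiA}.
\item[(ii)] Let $n_\eta\ge0$. Suppose that the true plant has $\operatorname{rank}B=m$ and satisfies \eqref{metric} for some $Y\succ0$, with $A_0,A_1,B,R$ replaced by
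\[
\begin{bmatrix}A_0&0\\ \Xi C_0&S_\eta\end{bmatrix},\qquad\begin{bmatrix}A_1\\ \Xi C_1\end{bmatrix},\qquad\mathcal I^\top B,\qquad R\mathcal I .
\]
Then, for fixed $Z_0,U_0,M_0$ and all sufficiently small $\|\Delta\|$, \eqref{lmi} is feasible with $K_1=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use two standard facts \cite[Section 2.6]{Boyd}.
\begin{itemize}
\item \emph{S-lemma.} If a quadratic form $g$ is negative at every nonzero point where a quadratic form $g'$ is nonpositive, then $g-\tau g'$ is negative definite for some $\tau>0$. For positive semidefinite $g'$ this is Finsler's lemma.
\item \emph{Elimination lemma.} For symmetric $\mathcal P$, there is $X$ with $\mathcal P+\mathcal U^\top X\mathcal V+\mathcal V^\top X^\top\mathcal U\prec0$ if and only if $\mathcal P$ is negative definite on $\ker\mathcal U$ and on $\ker\mathcal V$.
\end{itemize}

(i) Necessity follows from Theorem \ref{th:pass}: \eqref{modelA} gives the rank of $B$, and \eqref{modelB} restricted to $\ker B^\top$ is \eqref{metric}.

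For sufficiency, the quadratic form of \eqref{lmiA} is $\|o\|^2-\lambda^\top\Psi\lambda+2\lambda^\top N(\hat B\lambda+W^{1/2}o)$. It is positive definite on $\{\lambda=0\}$. It is also positive definite on $\{\hat B\lambda+W^{1/2}o=0\}$, since otherwise \eqref{Brange} would give a member of $\Sigma$ with $B\lambda=0$ and $\lambda\neq0$. The elimination lemma provides $N$.

Fix any such $N$, and abbreviate $h(\col(a,0),b)$ to $h(a,b)$. From $\hat D\Phi^\top=0$ we obtain
\[
h(a,b)=\big\|\Phi^\top\big(\col(b,0)-\hat G^\top a\big)\big\|^2-a^\top Wa .
\]
By \eqref{ellipsoid}, therefore,
\begin{equation}\label{cone}
h(a,b)\le0\quad\Longleftrightarrow\quad b=\bar A^\top a\ \text{ and }\ B^\top a=0\ \text{ for some }[\bar A~B]\in\Sigma .
\end{equation}
By \eqref{metric} and \eqref{cone}, the form $g(a,b):=2a^\top Yb_0+\|b_1\|^2+\|RYa\|^2$ is negative at all nonzero points where $h\le0$. Choose $\tau>0$ such that $g-\tau h$ is negative definite. With $o=\col(o_1,o_2)$, the quadratic form of \eqref{lmiB} is
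\[
2z^\top Yb_0-\tau h(z-N^\top\lambda,b)+2o_1^\top b_1+2o_2^\top RYz-\|o\|^2+2\lambda^\top(Lz+K_1o_1).
\]
On $\{\lambda=0\}$ it equals $(g-\tau h)(z,b)-\|o-\col(b_1,RYz)\|^2$, which is negative definite. On $\{z=0,\ o_1=0\}$ it equals $-\tau h(-N^\top\lambda,b)-\|o_2\|^2$. This is negative definite as well, because $h(-N^\top\lambda,b)\le0$ forces $\lambda=0$ and $b=0$ by \eqref{cone} and \eqref{modelA}. The elimination lemma provides $[L~K_1]$.

(ii) First let $\Delta=0$. Then $D=0$, $W=0$ and $\hat B=B$, so a large multiple $N$ of $B^\top$ solves \eqref{lmiA}. Take $K_1=0$ and $L=-\varrho\mathcal B^\top$. The matrix in \eqref{modelB} is its value at $\varrho=0$ minus $2\varrho\mathcal B\mathcal B^\top$. By hypothesis, that value is negative definite on $\ker\mathcal B^\top$. Hence \eqref{modelB} holds for some $\varrho>0$.

Moreover, $h(y,b)=\|\Phi^\top\col(\bar A^\top y_x+\bar C^\top y_e-b,\ B^\top y_x)\|^2$. As a form in $(z,\lambda,b)$ it is positive semidefinite, and it vanishes exactly on the subspace \eqref{subst}. On that subspace $\mathfrak q+\|\ell\|^2$ is negative definite by \eqref{modelB}. Finsler's lemma gives $\tau>0$ for which \eqref{lmiB} holds. Finally, the inequalities \eqref{lmi} are strict and continuous in $(D,\Delta)$, and $\|D\|^2\le\|\Delta\|$. They therefore persist for small $\|\Delta\|$.
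\end{proof}

\section{Data-driven output regulator design}\label{sec:reg}

We now complete the inner loop with an internal model. The first design covers every plant that satisfies \eqref{lmi} with $n_\eta=0$ and can be regulated at all. The second is explicit and applies to linear steady states.

\subsection{Predictive internal model}

In this subsection $n_\eta=0$, and $N,K_0,K_1$ are obtained from \eqref{lmi}. A \emph{model} is a tuple $\theta=(A,B,E_M,C,F_M)$, regarded as a vector, that stands for
\[
\dot x=AZ(x)+Bu+E_MM,\qquad e=CZ(x)+F_MM .
\]
Let $\Theta$ be the set of models with $[\bar A~B]\in\Sigma$ and $\im A_2\subseteq\im B$. It is closed, because the inclusion can be written as $\Lambda A_2=0$ and $\Lambda$ is continuous on $\Sigma$. The true model $\theta^*$, which has $E_M=E\Gamma$ and $F_M=F\Gamma$, belongs to $\Theta$.

Models are compared with the online measurements through the filters
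\[
\dot x_f=-x_f+x,\quad x_f(0)=x(0),\qquad\dot\psi=-\psi+\col(Z(x),u,M),\quad\psi(0)=0 .
\]
Define the residual $r_\theta=\col(r_\theta^x,r_\theta^e)$ and its energy by
\[
r^x_\theta:=x-x_f-[A~B~E_M]\psi,\qquad r^e_\theta:=e-CZ(x)-F_MM,\qquad J_t(\theta):=\int_0^t\|r_\theta(t')\|^2dt' .
\]
For every model, differentiation gives $r^x_\theta(0)=0$ and
\begin{equation}\label{resid}
\dot x=AZ(x)+Bu+E_MM+\dot r^x_\theta+r^x_\theta .
\end{equation}
For the true model this says $\dot r^x_{\theta^*}=-r^x_{\theta^*}+d$, and $r^e_{\theta^*}=0$. Thus, whatever the input,
\begin{equation}\label{Jtrue}
J_t(\theta^*)\le\|d\|_{L^2}^2\qquad\text{for all }t .
\end{equation}

At each time $k^2$, $k=1,2,\dots$, the internal model computes a plan $x^k$ on the interval $I_k:=[k^2,(k+2)^2]$. It starts from $x^0\equiv0$ and $j_0=1$. For an integer level $j$, consider the program
\begin{subequations}\label{program}
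\begin{align}
\text{minimize}\quad&\|\hat x(\hat t)-x^{k-1}(\hat t)\|\quad\text{over }\theta\in\Theta,\ \hat x,\ \hat u,\ \hat t\in[k^2,k^2+k],\\
\text{subject to}\quad&\|\theta\|\le j,\quad J_{k^2}(\theta)\le j,\quad\|\hat x\|\le j,\quad\|\hat u\|\le j,\\
&\|\dot{\hat x}-AZ(\hat x)-B\hat u-E_MM\|\le j/\sqrt k,\qquad CZ(\hat x)+F_MM=0.\label{progC}
\end{align}
\end{subequations}
Here $\hat x$ is continuous and piecewise affine, and $\hat u$ is piecewise constant, on the grid $I_k\cap k^{-1}\mathbb Z$. The constraints on $\hat x$ and $\hat u$ are imposed only at the grid points. The values of $\dot{\hat x}$ and $\hat u$ are taken from the right, and the constraints involving them are omitted at the last grid point. Thus \eqref{program} is finite-dimensional and has a compact feasible set. It is feasible for large $j$, as one sees by taking $C$, $F_M$, $\hat x$ and $\hat u$ equal to zero.

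Let $j_k$ be the least $j\ge j_{k-1}$ for which \eqref{program} is feasible. At that level, let $(\theta_k,x^k,u^k,t_k)$ be any feasible point whose cost
\[
\gamma_k:=\|x^k(t_k)-x^{k-1}(t_k)\|
\]
is within $1/k$ of the minimum. The virtual input is $v=0$ on $[0,t_1)$ and
\begin{equation}\label{vlaw}
v=N\dot x^k-K_0x^k-K_1Q_1(x^k)\qquad\text{on }[t_k,t_{k+1}).
\end{equation}
This law is causal, since $k^2\le t_k<(k+1)^2$. Note also that $[t_k,t_{k+1}]\subset I_k$ and $t_{k+1}-t_k\ge k+1$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:S}--\ref{as:data} hold, and let \eqref{lmi} be feasible with $n_\eta=0$. For every solution $w$ of the exosystem, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For some initial state, some $d\in L^2$ and some bounded input, the state of \eqref{plant} is bounded and $e(t)\to0$.
\item[(ii)] The plant has a zeroing trajectory.
\item[(iii)] The regulator \eqref{ctrl}, \eqref{program}, \eqref{vlaw} solves the regulation problem. That is, for all $\kappa,\alpha>0$, all initial values of $x,\zeta,\vartheta_i$ and all $d\in L^2$, the signals $x,u,\zeta,\vartheta_i,v$ are bounded on $[0,\infty)$ and $e(t)\to0$.
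\end{enumerate}
\end{theorem}

The difficulty is that zeroing trajectories need not be unique or depend continuously on the model. A small change of $\theta_k$ could thus force a large change of plan, and this could happen infinitely often. We will show that the freedom in the switching time $\hat t$ prevents it.

Let $\mathbb M$ be the closure of $M(\R)$. It is compact and has the following recurrence property.
\begin{enumerate}
\item[(R)] For any $\mu,\mu'\in\mathbb M$ and any sequence of intervals whose lengths tend to infinity, one can pick $t'_l$ in the $l$th interval so that $e^{\Omega t'_l}\mu\to\mu'$.
\end{enumerate}
Indeed, approximate $\mu$ and $\mu'$ by points of $M(\R)$. Since $e^{\Omega t}$ is orthogonal, some $e^{\Omega t'}\mu$ is then as close to $\mu'$ as desired. By almost periodicity, for each $\varepsilon>0$ every sufficiently long interval contains a $t$ with $\|e^{\Omega(t-t')}-I\|\le\varepsilon$.

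For $\mu\in\mathbb M$, let $\mathcal K_j(\theta,\mu)$ be the set of values $x(0)$ of solutions on $\R$ of
\begin{equation}\label{zeroing}
\dot x=AZ(x)+Bu+E_Me^{\Omega t}\mu,\qquad0=CZ(x)+F_Me^{\Omega t}\mu,\qquad\|x\|\le j,\quad\|u\|\le j .
\end{equation}
For $\mu=M(0)$ we call these solutions the zeroing trajectories of $\theta$ with bound $j$. By a time shift, $\mathcal K_j(\theta,M(t))$ is the set of states that they visit at time $t$.

\begin{lemma}\label{le:compact}
Let $\theta_l\to\theta$, $\mu_l\to\mu$ in $\mathbb M$, and $a_l\to\infty$. Let $x_l$ and $u_l$ be bounded by $j$ on $[-a_l,a_l]$ and satisfy the two equations in \eqref{zeroing} for $(\theta_l,\mu_l)$ up to defects. Suppose that the defect of the first equation tends to zero in $L^2$ on compact intervals, and that of the second pointwise. Then every accumulation point of $x_l(0)$ lies in $\mathcal K_j(\theta,\mu)$.

In particular, $\{(\mu,x_0):x_0\in\mathcal K_j(\theta,\mu)\}$ is compact. Moreover, if $\mathcal K_j(\theta,\mu)$ is nonempty for one $\mu\in\mathbb M$, it is nonempty for all.
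\end{lemma}

\begin{proof}
The derivatives $\dot x_l$ are bounded in $L^2$ on compact intervals, so the $x_l$ are equicontinuous there. From any subsequence we can extract another along which $x_l$ converges locally uniformly and $u_l$ converges weakly-$*$ in $L^\infty$ on compact intervals. The bounds are preserved. Since $u$ enters linearly, the integrated form of \eqref{zeroing} passes to the limit. This proves the first claim, and compactness is the case of zero defects. For the last claim, shift a given solution by the times in (R) and use compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Clearly (iii) implies (i). If (i) holds, apply Lemma \ref{le:compact} to the shifts $x(l+\cdot)$, $u(l+\cdot)$ along a subsequence on which $M(l)$ converges. The defects are $d(l+\cdot)$ and $e(l+\cdot)$. It follows that $\mathcal K_j(\theta^*,M(0))\ne\emptyset$ for some $j$, which is (ii).

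Now assume (ii). Each plan gives a bounded $v$, so by Lemma \ref{le:model}(c) and induction on $k$ the closed loop is defined on $[0,\infty)$. Since $Z$ is Lipschitz on bounded sets, there are constants $c_j$, independent of $k$, with the following two properties.
\begin{enumerate}
\item[(D1)] Let $(x^*,u^*)$ be a zeroing trajectory with bound $j$ of a model with $\|\theta\|\le j$. Let $\hat x$ interpolate $x^*$ on the grid, and let $\hat u$ be the mean of $u^*$ on each cell. Then $\hat x$ and $\hat u$ are bounded by $j$, the equality in \eqref{progC} holds, the norm in \eqref{progC} is at most $c_j/k$, and $\|\hat x-x^*\|\le c_j/k$.
\item[(D2)] Every feasible point at level $j$ satisfies $\|\dot{\hat x}\|\le c_j$. Throughout $I_k$, the defects of the two model equations in \eqref{progC} are at most $c_j/\sqrt k$.
\end{enumerate}
Indeed, in both cases the derivative of the state is bounded in terms of $j$. Hence the state, its image under $Z$, and $M$ vary by $O(1/k)$ over a cell. For (D1), one also integrates the differential equation over the cell.

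\emph{Step 1: boundedness.} Choose $j^\circ$ that bounds $\|\theta^*\|$ and a zeroing trajectory of the plant. By (D1) and \eqref{Jtrue}, program \eqref{program} is feasible for every $k$ at every level $j\ge\max\{j^\circ,c_{j^\circ},\|d\|_{L^2}^2\}$. Hence $j_k$ is eventually equal to a constant, which we denote by $j$ from now on. By (D2), $v$ is bounded. By Lemma \ref{le:model}(c), $x,u,\zeta,\vartheta_i$ are bounded and $s\to0$. The filter states are bounded as well.

The sequence $\theta_k$ is bounded, and $J_t(\theta)$ is continuous in $\theta$ and nondecreasing in $t$. Every accumulation point $\theta_\infty$ of $\theta_k$ therefore satisfies
\begin{equation}\label{limitmodel}
\theta_\infty\in\Theta,\qquad\|\theta_\infty\|\le j,\qquad J_t(\theta_\infty)\le j\quad\text{for all }t .
\end{equation}

\emph{Step 2: the residuals vanish.} We claim that
\begin{equation}\label{epsk}
\varepsilon_k:=k^{-1/2}+\sup_{t\ge k^2}\big(\|s(t)\|+\|r_{\theta_k}(t)\|\big)\to0 .
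\end{equation}
It suffices to prove this along subsequences with $\theta_k\to\theta_\infty$. By \eqref{limitmodel}, $r_{\theta_\infty}\in L^2$. The state $x$ is uniformly continuous, because $\dot x-d$ is bounded, and the filter states have bounded derivatives. Hence $r_{\theta_\infty}$ is uniformly continuous and tends to zero. Finally, $r_\theta$ is affine in $\theta$ with bounded coefficients, so $r_{\theta_k}\to r_{\theta_\infty}$ uniformly on $[0,\infty)$. This proves \eqref{epsk}.

\emph{Step 3: the jumps vanish.} We claim that $\gamma_k\to0$. Otherwise there are $\varepsilon>0$ and a subsequence along which $\gamma_{k+1}>2\varepsilon$ and $\theta_k\to\theta_\infty$. Cover the ball $\{\|x\|\le j\}$ by finitely many closed sets $O_i$ of diameter at most $\varepsilon$, and put
\[
\mathbb M_i:=\{\mu\in\mathbb M:\ \mathcal K_j(\theta_\infty,\mu)\cap O_i\ne\emptyset\}.
\]
These sets are closed by Lemma \ref{le:compact}. Their boundaries relative to $\mathbb M$ are thus nowhere dense, and so is the union of these finitely many boundaries. Choose $\mu_0\in\mathbb M$ outside this union.

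By (R), there are times $t'_k\in[(k+1)^2,(k+1)^2+k+1]$ with $M(t'_k)\to\mu_0$. Passing to a further subsequence, we may assume that $x^k(t'_k)\to x_0$. The distance from $t'_k$ to either end of $I_k$ is at least $k$. By (D2), Lemma \ref{le:compact} applies to $x^k(t'_k+\cdot)$, $u^k(t'_k+\cdot)$ and gives $x_0\in\mathcal K_j(\theta_\infty,\mu_0)$.

Pick $i$ with $x_0\in O_i$. Then $\mu_0\in\mathbb M_i$, and by its choice $\mu_0$ is an interior point of $\mathbb M_i$. So $M(t'_k)\in\mathbb M_i$ for large $k$. For each such $k$, the model $\theta_\infty$ has a zeroing trajectory with bound $j$ that lies in $O_i$ at time $t'_k$. Discretize it as in (D1), and take $\theta=\theta_\infty$ and $\hat t=t'_k$. By \eqref{limitmodel}, this point is feasible for program $k+1$ at level $j$ as soon as $c_j/(k+1)\le j/\sqrt{k+1}$. Consequently,
\[
\gamma_{k+1}\le\varepsilon+\|x_0-x^k(t'_k)\|+\frac{c_j+1}{k+1}.
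\]
For large $k$ the right-hand side is less than $2\varepsilon$, which is a contradiction.

\emph{Step 4: the state follows the plans.} Let $k$ be large. A superscript $(k)$ marks a matrix or map formed from $\theta_k$, and $r:=r^x_{\theta_k}$. We use the identity $I=\Lambda^{(k)}+B_N^{(k)}N$. Applied to $\dot x$, together with \eqref{resid} and $N\dot x=\dot s+\nu$, it gives
\[
\dot x=f^{(k)}(x)+B_N^{(k)}(v+\dot s)+\Lambda^{(k)}\big(E_M^{(k)}M+\dot r+r\big).
\]
Applied to $\dot x^k$, together with \eqref{vlaw}, it gives on $[t_k,t_{k+1})$
\[
\dot x^k=f^{(k)}(x^k)+B_N^{(k)}v+\Lambda^{(k)}\big(E_M^{(k)}M+\rho_k\big),
\]
where the defect $\rho_k$ satisfies $\|\rho_k\|\le c_j/\sqrt k$. Put $\omega:=B_N^{(k)}s+\Lambda^{(k)}r$ and $\delta:=x-x^k-\omega$. Then
\[
\dot\delta=f^{(k)}(x)-f^{(k)}(x^k)+\Lambda^{(k)}(r-\rho_k).
\]
By Theorem \ref{th:pass} and compactness of $\Sigma$, \eqref{iss} holds for $f^{(k)}$ with constants independent of $k$, and $B_N^{(k)}$ and $\Lambda^{(k)}$ are bounded. Integrating \eqref{iss}, we find $c'$ independent of $k$ such that
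\begin{equation}\label{track}
\|x(t)-x^k(t)\|\le c'e^{-\beta(t-t_k)/2}\|x(t_k)-x^k(t_k)\|+c'\varepsilon_k,\qquad t\in[t_k,t_{k+1}].
\end{equation}
The initial errors in \eqref{track} are bounded and $t_{k+1}-t_k\to\infty$. Hence $\|x(t_{k+1})-x^k(t_{k+1})\|\to0$. By Step 3, also $\|x(t_{k+1})-x^{k+1}(t_{k+1})\|\to0$. A second use of \eqref{track} now shows that the maximum of $\|x-x^k\|$ over $[t_k,t_{k+1}]$ tends to zero. On that interval,
\[
e=r^e_{\theta_k}+C^{(k)}\big(Z(x)-Z(x^k)\big)+\big(C^{(k)}Z(x^k)+F_M^{(k)}M\big).
\]
The first term tends to zero by \eqref{epsk}, the second by the estimate just obtained, and the third by (D2), all uniformly on the interval. Thus $e(t)\to0$, and (iii) holds.
\end{proof}

\begin{remark}[Computational cost]
The function $J_t$ is quadratic in $\theta$, so it is generated by finitely many integrators, whose values may grow linearly in time. Program \eqref{program} has $O(k^2)$ variables and is nonconvex. Its feasibility must be decided, and its global minimum found to within $1/k$. Some global search is inherent at this level of generality: for $\dot x=u$ and polynomial $e=CZ(x)$, regulation means approaching a real solution of an arbitrary polynomial system. Theorem \ref{th:main} needs neither persistent excitation in closed loop nor convergence of $\theta_k$, but it gives no convergence rate.
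\end{remark}

\begin{remark}[Relation to earlier data-driven regulators]
Condition (14c) of \cite{LiuGuo} is a semidefinite inequality with a zero diagonal block. It forces the nonlinear columns of $A+BK$ to vanish, so that $Q_1$ can be taken absent. Conditions (14a) and (14b) there imply our rank assumption, and $\Delta=0$. By Proposition \ref{pr:feas}, Theorem \ref{th:main} therefore covers every plant of \cite[Theorem 2]{LiuGuo} that has a locally Lipschitz library, no redundant inputs, and a stabilizable pair $(A_0,B)$. It continues to apply under small noise. Stabilizability cannot be dropped in our problem, because some $d\in L^2$ makes any uncontrollable undamped mode unbounded.

The global designs in \cite[Proposition 1]{HuHarmonic} and \cite[Lemma 3]{Li2026} concern the case where $Q_2$ is absent. They enforce an inequality of the form \eqref{modelB}, with a common metric, on all consistent plants after augmentation by an internal model and state feedback. Evaluating it at $\col(a,0)$ with $B^\top a=0$ gives \eqref{metric}, where $Y$ is the upper left block of their matrix variable. So whenever those designs apply, $\Phi$ has full row rank and the consistent input matrices have full column rank, \eqref{lmi} is feasible. Theorem \ref{th:main} then replaces their residual error by zero in every case where this is possible with bounded signals.
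\end{remark}

The next two examples are verified analytically. In each, \eqref{lmi} is feasible by Proposition \ref{pr:feas}(ii) if $\Phi$ has full row rank and the noise is small enough.

\textbf{Example 1.} Let $w_r(t)=\sin t+\sin(\sqrt2\,t)$ and
\[
\dot x_1=x_2+\tfrac12\sin x_1,\qquad\dot x_2=x_1^2x_2+u,\qquad e=x_2-x_1-w_r .
\]
Take $Q_1=\sin x_1$, $Q_2=x_1^2x_2$ and $R=[1~0]$. For $Y=\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$ and $a=\col(1,0)$, the left-hand side of \eqref{metric} is $-2+\frac14+1<0$. The zero dynamics $\dot x_1=x_1+\frac12\sin x_1+w_r$ are unstable. They have a bounded solution, namely the fixed point of the supremum-norm contraction
\[
x_1\mapsto-\int_t^\infty e^{t-t'}\big(\tfrac12\sin x_1(t')+w_r(t')\big)dt' .
\]
Theorem \ref{th:main} thus gives exact global regulation. The unmatched term excludes the design of \cite{LiuGuo}, and the cubic term excludes the global designs of \cite{HuHarmonic,Li2026}.

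\textbf{Example 2.} Let $\dot x=u\in\R^2$, $w=\col(\cos t,\sin t)$ and $e=Q_2(x)-w$, where $Q_2(x)=\col(x_1^2-x_2^2,\,2x_1x_2)$. Condition \eqref{metric} is void. The zeroing trajectories are $x^*=\pm\col(\cos\frac t2,\sin\frac t2)$, and they change sign over one period of $w$. Hence the regulator equations have no continuous solution, yet Theorem \ref{th:main} applies.

We next show that the condition $d\in L^2$ cannot be replaced by $d(t)\to0$, whichever regulator is used.

\begin{proposition}\label{pr:sharp}
There are data for which \eqref{lmi} is feasible with $n_\eta=0$, and a family of plants satisfying Assumptions \ref{as:S}--\ref{as:data} with these data, such that the following holds. Every plant in the family has a zeroing trajectory. However, no deterministic causal controller with a well-posed closed loop achieves bounded $x,u$ and $e\to0$ for all these plants and all bounded $d$ with $d(t)\to0$.
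\end{proposition}

\begin{proof}
Let $g(y):=\big||y|-1\big|$, let $\operatorname{sat}$ be the unit saturation, and consider
\[
\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+g(x_1)+a\operatorname{sat}(x_1)+d_2,\qquad e=x_2,\qquad|a|\le a_0<1 .
\]
Here $S=0$, $Q_1=\col(g(x_1),\operatorname{sat}(x_1))$ and $R=[\sqrt2~0]$, and \eqref{metric} holds with $Y=I$. Take exact data from the plant $a=0$ with $\Phi$ of full row rank, and let $\Delta$ be a small positive multiple of $I$. Then \eqref{lmi} is feasible by Proposition \ref{pr:feas}(ii). For small $a_0$, every plant in the family satisfies \eqref{data} and Assumption \ref{as:data} with these data. A constant zeroing trajectory is given by $x_2=0$ and $u=x_1$, with $x_1=-1-a$ for $a\ge0$ and $x_1=1-a$ for $a<0$.

Suppose that such a controller exists, and fix the initial state. In any closed-loop run with bounded $d\to0$, the signal $g(x_1)+a\operatorname{sat}(x_1)$ is uniformly continuous. Its integral over a moving window of any fixed length tends to zero, because $x_2$ and $d_2$ do. Hence the signal itself tends to zero. For $a=0$, this means that $x_1$ eventually has constant sign. For $a\ne0$, it means that eventually $ax_1<0$, since $g(y)+a\operatorname{sat}(y)\ge|a|$ whenever $ay\ge0$.

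Let $a_k:=(-1)^ka_0/k$ and $T_1:=0$. We construct $d_2$ for the plant $a=0$ inductively. Suppose that $d_2$ and the resulting trajectory are defined up to time $T_k$. Drive the plant $a_k$ by the perturbation that equals $d_2-a_k\operatorname{sat}(x_1)$ on $[0,T_k)$ and zero afterwards. By causality, this run coincides with the given one up to $T_k$. It satisfies $a_kx_1(T_{k+1})<0$ for some $T_{k+1}\ge T_k+1$. Along this run, set $d_2:=a_k\operatorname{sat}(x_1)$ on $[T_k,T_{k+1})$. The plant $a=0$ then follows the same trajectory up to $T_{k+1}$.

The resulting $d_2$ is bounded and tends to zero, while $x_1$ changes sign at arbitrarily large times. This is a contradiction.
\end{proof}

\subsection{Linear internal model}

When the steady state is linear in $w$, online optimization can be avoided. Let $p=m$, and in \eqref{im} take
\begin{equation}\label{copies}
S_\eta=I_m\otimes S_0,\qquad\Xi=I_m\otimes\Xi_0 .
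\end{equation}
Here $(S_0,\Xi_0)$ is a controllable single-input pair, and the characteristic polynomial of $S_0$ is the minimal polynomial of $S$. No samples of $\eta$ are needed to form \eqref{lmi}.

\begin{theorem}\label{th:lin}
Let Assumptions \ref{as:S}--\ref{as:data} hold with $p=m$ and $C_2=0$, and let \eqref{lmi} hold with \eqref{copies} and $K_1=0$. Suppose that the plant has a zeroing trajectory of the form $x^*=\mathcal Xw$, or that $Q_1$ is absent. Then, for all $\kappa,\alpha>0$, all initial conditions and all $d\in L^2$, the regulator \eqref{im}, \eqref{ctrl} with $v=0$ keeps all closed-loop signals bounded and achieves $e(t)\to0$.
\end{theorem}

\begin{proof}
Boundedness, $s\in L^2$ and $s\to0$ follow from Theorem \ref{th:pass} and Lemma \ref{le:model}(c). By \eqref{modelB}, $\mathcal A$ is Hurwitz. We construct a bounded solution $\chi^*=\col(x^*,\eta^*)$ of
\begin{equation}\label{steady}
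\dot\chi^*=f(\chi^*)+\mathcal Ew,\qquad CZ(x^*)+Fw=0 .
\end{equation}

Suppose first that $x^*=\mathcal Xw$ is a zeroing trajectory, and write $K_0=[K_x~K_\eta]$. For an eigenvalue $\lambda$ of $S$, the space $\ker(\lambda I-S_\eta)$ has dimension $m$. If a nonzero vector $\eta_0$ in it satisfied $K_\eta\eta_0=0$, then $\col(0,\eta_0)$ would be an eigenvector of $\mathcal A$ for $\lambda$, which is impossible. Hence $K_\eta$ maps this space onto $\mathbb C^m$. The real signal $N\dot x^*-K_xx^*$ is a sum of exponentials whose exponents are eigenvalues of $S$. So there is a real bounded solution of $\dot\eta^*=S_\eta\eta^*$ with $K_0\chi^*=N\dot x^*$. The identity $\dot x^*=\Lambda\dot x^*+B_NN\dot x^*$ now gives \eqref{steady}.

Suppose instead that $Q_1$ is absent. The differential equation in \eqref{steady} is then linear, and it has a solution that is linear in $w$. Let $\eta_\lambda$ and $e_\lambda$ be the coefficients of $e^{\lambda t}$ in $\eta^*$ and in $C_0x^*+Fw$. They satisfy $(\lambda I-S_\eta)\eta_\lambda=\Xi e_\lambda$. Multiply on the left by $I_m\otimes l$, where the row vector $l$ is a left eigenvector of $S_0$ for $\lambda$. This gives $(l\,\Xi_0)e_\lambda=0$. By controllability $l\,\Xi_0\ne0$, so $e_\lambda=0$, and \eqref{steady} holds.

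In both cases put $\delta:=\chi-\chi^*-\mathcal Bs$. By \eqref{closed} and \eqref{iss},
\begin{equation}\label{final}
\frac d{dt}\,\delta^\top P\delta\le-\beta\,\delta^\top P\delta+c\big(\|\mathcal Bs\|^2+\|\Lambda d\|^2\big).
\end{equation}
The last term is integrable, so $\delta\to0$. Therefore $x-x^*\to0$ and $e\to0$.
\end{proof}

\begin{remark}[Matched plants]
Let $Q_1$ be absent and $C_2=0$, as is forced by the conditions of \cite{LiuGuo}. The hypothesis of Proposition \ref{pr:feas}(ii) then holds if $(A_0,B)$ is stabilizable and $\left[\begin{smallmatrix}A_0-\lambda I&B\\C_0&0\end{smallmatrix}\right]$ is nonsingular at every eigenvalue $\lambda$ of $S$ \cite[Chapter 1]{Huang}. These are the classical conditions for robust linear regulation. Under them, Theorem \ref{th:lin} gives exact global regulation for small data noise, with any relative degree, with unstable zeros, and with matched nonlinearities of any growth.
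\end{remark}

\section{Data-driven convergence to a non-zero equilibrium}\label{sec:eq}

Steering the state to a given point with an unknown equilibrium input is considered in \cite[Proposition 1]{LiuGuo}, through the error $\|x-x_{\mathrm e}\|^2$. The equality constraint there requires the nonlinear columns of the output matrix to vanish, which does not hold for this error. Controller \eqref{ctrl} achieves convergence without a virtual error, for any number of inputs.

\begin{proposition}\label{pr:eq}
Let Assumptions \ref{as:S}--\ref{as:data} hold, and let \eqref{lmi} hold with $n_\eta=0$. Suppose that $AZ(x_{\mathrm e})+Ew(t)\in\im B$ for all $t$. Then, for all $\kappa,\alpha>0$, all initial conditions and all $d\in L^2$, controller \eqref{ctrl} with $v=-K_0x_{\mathrm e}-K_1Q_1(x_{\mathrm e})$ keeps all signals bounded and achieves $x(t)\to x_{\mathrm e}$.
\end{proposition}

\begin{proof}
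Lemma \ref{le:model}(c) gives boundedness, $s\in L^2$ and $s\to0$. Moreover,
\[
f(x_{\mathrm e})+\mathcal Bv+\mathcal Ew=\Lambda\big(AZ(x_{\mathrm e})+Ew\big)=0 .
\]
Hence \eqref{final} holds for $\delta=x-x_{\mathrm e}-\mathcal Bs$, and the claim follows.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For plants with Lipschitz or matched library nonlinearities, two LMIs built from noisy data provide incremental passivity with respect to an auxiliary output. When they are feasible, a bounded zero-error trajectory is necessary and sufficient for exact global regulation under square-integrable perturbations, and one regulator serves all plants that have such a trajectory. Explicit controllers are available for assignable equilibria and, under the hypotheses of Theorem \ref{th:lin}, for linear steady states.

\emph{Future work.} The general regulator depends on global nonconvex optimization, and it would be useful to identify plant classes for which local or convex methods suffice. The LMIs require a contraction metric common to all consistent plants, which we do not claim to be necessary for regulation. Output feedback, unknown frequencies and nonlinearities outside the library also remain open.

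\end{document}
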